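# Causal discovery in mixed additive noise models without a causal order

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for mixed continuous and categorical data usually assume a fixed causal order. We determine what observational data identify in mixed additive noise models when the noise is unknown, the mechanisms are nonparametric, the parents of a variable may change with the categorical context, and no causal order need exist. We first characterize the models whose equations have a unique solution. Our main theorem states that two causal structures generate the same distributions exactly when certain colored graphs share their colors, skeleton, v-structures and directed edges between colors. For a generic distribution, the true structure is identified up to this equivalence by minimizing an explicit parameter count. For categorical data, the theorem extends the Verma–Pearl criterion to all staged trees on a given set of variables. We also give a consistent learning algorithm.

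## 1 INTRODUCTION

Data in medicine and economics combine measurements with categories, such as a dose with a diagnosis or a wage with an occupation. Causal discovery asks which relations among such variables are determined by their joint distribution. For directed acyclic graphs (DAGs) with unrestricted conditional distributions, the answer is the skeleton and the v-structures [Verma and Pearl, 1990]. For continuous variables, additive noise typically determines the whole DAG [Peters et al., 2014].

Yao et al. [2025] introduced the mixed additive noise model (MANM). Its continuous variables have additive noise, and its categorical variables are maximizers of noisy utilities. They identify the DAG when certain distributional identities fail. Their analysis leaves three questions open. Reverse models have to be excluded through the function class, so what is identifiable when that class is unrestricted? Edges between categorical variables are oriented using prior knowledge, such as an intercept, so which of them can the data orient? Finally, is acyclicity needed?

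The last two questions are connected. A categorical variable can switch other mechanisms on and off. Switching carries information about direction, and it can also make a cyclic system well defined. We answer the three questions together.

**Related Work.** For mixed data, Zeng et al. [2022] treat linear models with binary variables, Maeda et al. [2025] treat one continuous–discrete pair, and Mishra and Mitra [2026] treat ordinal and exponential family nodes. These models are acyclic.

Unique solvability is a basic requirement for cyclic causal models [Bongers et al., 2021]. With discrete outcomes it is the coherency problem of econometrics [Heckman, 1978, Gouriéroux et al., 1980]. Lewbel [2007] showed that coherency usually forces a system with a binary equation to be triangular, in a direction that may vary across observations. Solvability under *all* decision rules is a separate notion, studied by Witsenhausen [1971] and by Baumeler and Wolf [2016]. It allows systems without a causal order. It is characterized by a condition on pairs of states [Dourdent et al., 2026], and the graphs it allows are known [Tselentis and Baumeler, 2023, arXiv:2612.41904]. We show that for argmax equations the two notions coincide.

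Graphical equivalence criteria for context-specific categorical models exist for labeled DAGs [Pensar et al., 2015] and for CStrees [Duarte and Solus, 2021]. The former compares one DAG for each configuration, as we do. General staged trees also allow equalities between conditional distributions that are not independence statements, and these can reveal direction [Cai et al., 2018]. For such trees, Görgen and Smith [2018] give a transformational description and Leonelli and Varando [2023] a partial graphical one. Our colors supply the information that context graphs lack.

Our proofs borrow imsets from Studený [2005], the factorization of rational likelihood estimators from Duarte et al. [2021], and the comparison of tangent spaces from Evans [2020]. The genericity argument follows the approach of Meek [1995] and Boeken et al. [2024].

**Contributions.** We

- characterize unique solvability for any number of continuous and argmax equations (Theorem 1);
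- give a necessary and sufficient graphical criterion for two mixed structures to generate the same distributions (Theorem 2);
- prove generic identifiability up to this equivalence, using a parameter count that is valid across variable types (Theorem 3);
- give a consistent learning algorithm (Theorem 4).

## 2 BACKGROUND

**Preliminaries.** The node set $V=C\cup D$ has $m$ elements, and all variables are observed. A node $j\in C$ carries a real variable $X_j$. A node $i\in D$ carries a variable $Y_i$ with $K_i\ge2$ levels. We write $\Omega$ for the set of categorical configurations and $z=(x,y)\in\mathbb R^C\times\Omega$ for a value of $Z=(X,Y)$. A MANM consists of the equations

$$X_j=f_j(Z)+N_j,\qquad j\in C, \tag{1}$$

$$Y_i=\arg\max_{1\le k\le K_i}\big(f_{i,k}(Z)+N_{i,k}\big),\qquad i\in D. \tag{2}$$

Each $f_i$ is Borel and does not depend on $z_i$. Utility vectors are normalized by $f_{i,1}=0$, and ties go to the smallest level. The noise variables are independent, with unknown densities that are positive almost everywhere on $\mathbb R$. We do not assume acyclicity. The model is **coherent** if (1)–(2) have exactly one solution for almost every value of the noise.

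**Identifiable Causal Discovery.** A distribution that belongs to one model also belongs to every larger model. For instance, $X\to Y$ with unrestricted utilities generates every positive joint density, including all those generated by $Y\to X$. The target of discovery is therefore the smallest model that contains the distribution. We must show that a smallest model exists, and determine which structures define it.

## 3 MIXED ADDITIVE NOISE MODELS WITHOUT A CAUSAL ORDER

We begin with the condition that replaces acyclicity. Write $n_C$ for a value of the noise in (1). All proofs are in Appendix B.

**Theorem 1** (Coherence). *For a MANM, the following are equivalent.*

*(i) The model is coherent.*

*(ii) For almost every $n_C$, equations (1) have exactly one solution $x(y)$ for each $y\in\Omega$, and for all $y\ne y'$ there is an $i\in D$ with*
$$y_i\ne y_i'\qquad\text{and}\qquad f_i(x(y),y)=f_i(x(y'),y').$$

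*(iii) For almost every $n_C$, the system has exactly one solution whenever equations (2) are replaced by arbitrary rules $y_i=g_i(f_i(z))$.*

Thus a model that is well defined observationally remains so under every intervention on its categorical variables. In the linear case we obtain a multinomial form of the classical coherency conditions.

**Corollary 1.** *Suppose each $f_i$ is linear in $x$ plus a sum of functions of single categorical variables. The model is coherent if and only if (1) is uniquely solvable for $x$ and, after $x$ is substituted, the dependence graph of the categorical variables has no cycle or self-loop.*

Feedback between categorical variables therefore requires interactions, together with exact equalities between utilities. The next definition records such equalities.

**Definition 1** (Structure). *A structure $\sigma$ assigns to each node $i$:*

- *a partition $\mathcal B_i$ of $\Omega$ into **stages**, each invariant under changes of $y_i$ if $i\in D$;*
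- *for each stage $B$, a set $P_i(B)\subseteq C\setminus\{i\}$ of continuous parents.*

*Let $B_i(y)$ be the stage containing $y$. The **signal** of node $i$ is*
$$s_i(z)=\big(B_i(y),\,x_{P_i(B_i(y))}\big).$$
*The structure is **coherent** if*
$$\text{for all } z\ne z' \text{ there is an } i\in V \text{ with } z_i\ne z_i' \text{ and } s_i(z)=s_i(z'). \tag{3}$$

The causal graph of $\sigma$ has an edge $l\to i$ when $s_i$ depends on $z_l$. A MANM is **compatible** with $\sigma$ if each $f_i$ is a function of $s_i$.

Every DAG defines a coherent structure, whose signals are the parent values. By Theorem 1, every coherent MANM with $C=\emptyset$ is compatible with a coherent structure, whose stages are the level sets of its utilities. In general, (3) is exactly what is needed to leave the mechanisms unrestricted.

**Proposition 1.** *A structure is coherent if and only if every compatible MANM is coherent.*

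*In that case, for independent $U_i$ and measurable $g_i$, the equations $z_i=g_i(s_i(z),U_i)$ have exactly one solution $Z$, and $U_i$ is independent of $s_i(Z)$. If $g_i(s,U_i)$ has density $k_i(\cdot\mid s)$, then $k_i$ is the conditional density of $Z_i$ given $s_i(Z)$, and $Z$ has density*
$$p(z)=\prod_{i\in V}k_i\big(z_i\mid s_i(z)\big). \tag{4}$$

### 3.1 Multivariate Identifiability

From now on, all structures are coherent. Let $\mathcal M(\sigma)$ be the set of densities of all MANMs compatible with $\sigma$.

For a nonempty $B\subseteq\Omega$, let $\operatorname{Fix}(B)$ be the set of coordinates that are constant on $B$. Let $\operatorname{core}(B)$ be the set obtained from $B$ by letting those coordinates vary freely. For $y\in B$ we have
$$B=\{y'\in\operatorname{core}(B):\ y'_l=y_l\text{ for all }l\in\operatorname{Fix}(B)\}. \tag{5}$$

**Definition 2** (Local graph). *For $y\in\Omega$, the local graph $G_y$ gives node $i$ the parent set*
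$$S_i(y)=\operatorname{Fix}(B_i(y))\cup P_i(B_i(y)).$$
*A categorical node has the **color** $c_i(y)=\operatorname{core}(B_i(y))$. A continuous node has a color of its own, $c_i(y)=(i,\operatorname{core}(B_i(y)))$.*

Each $G_y$ is acyclic, even when the causal graph is not (Appendix B.2). We measure the size of a structure by
$$d(\sigma)=\sum_{i\in V}\kappa_i\sum_{B\in\mathcal B_i}3^{|P_i(B)|},\qquad
\kappa_i=\begin{cases}K_i-1,&i\in D,\\ 1,&i\in C.\end{cases} \tag{6}$$
This is the usual parameter count if a continuous variable is given three levels as a parent and two as a child. We can now state the main result.

**Theorem 2** (Equivalence). *If $\mathcal M(\sigma)\subseteq\mathcal M(\sigma')$, then $d(\sigma)\le d(\sigma')$. Moreover, the following are equivalent.*

*(a) $\mathcal M(\sigma)=\mathcal M(\sigma')$.*

*(b) $\mathcal M(\sigma)\subseteq\mathcal M(\sigma')$ and $d(\sigma)=d(\sigma')$.*

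*(c) For every $y\in\Omega$, the graphs $G_y$ and $G'_y$ have the same node colors, the same skeleton, the same v-structures, and the same direction on every edge that joins two different colors.*

We call such structures **equivalent**. We call $p\in\mathcal M(\sigma)$ **faithful** to $\sigma$ if $p\in\mathcal M(\sigma')$ implies $\mathcal M(\sigma)\subseteq\mathcal M(\sigma')$.

**Theorem 3** (Multivariate identifiability). *The faithful densities are open and dense in $\mathcal M(\sigma)$ in total variation. If $C=\emptyset$, Lebesgue-almost every choice of the kernels in (4) is faithful. For faithful $p$, the minimizers of $d(\sigma')$ subject to $p\in\mathcal M(\sigma')$ are exactly the structures equivalent to $\sigma$.*

This cannot be improved, since equivalent structures generate the same distributions.

Call $\sigma$ **recursive** if, for every $U\subsetneq V$, each value of $z_U$ determines the signal of some node outside $U$. The variables can then be generated one at a time, in an order that may depend on earlier values.

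**Corollary 2.** *The following are shared by all structures equivalent to $\sigma$, and hence are identifiable:*

1. *the signal of every continuous node, and every edge with a continuous endpoint;*
2. *every edge $l\to i$ between categorical nodes for which some color of $i$ is not invariant under changes of $y_l$;*
3. *whether the structure is recursive.*

Two special cases are worth stating. For a DAG, every core equals $\Omega$. A staged tree on given variables (compatibly labeled, in the terms of Duarte and Solus [2021]) is a structure with $C=\emptyset$ in which each signal depends only on the predecessors in some fixed order.

**Corollary 3.** *Two DAGs generate the same MANM distributions if and only if they are Markov equivalent and agree on every edge with a continuous endpoint. Two staged trees on the same variables, with possibly different orders, generate the same positive distributions if and only if (c) holds.*

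## 4 LEARNING ALGORITHM

The algorithm of Yao et al. [2025] removes sinks from the graph, and our structures need not have any. By Proposition 1, however, each noise variable is still independent of its own signal. Each equation can therefore be fitted separately.

Let $\hat p$ be a density estimate from $n$ observations. Write $\hat p(s_i)$ and $\hat p(s_i,z_i)$ for the induced densities of $s_i(Z)$ and $(s_i(Z),Z_i)$. The loss of a kernel $k$ at node $i$ is
$$\ell_i(k)=\big\|\hat p(s_i,z_i)-\hat p(s_i)\,k(z_i\mid s_i)\big\|_1 .$$
A kernel is **admissible** if it is positive and, for $i\in C$, has the form $q(z_i-f(s_i))$.

**Algorithm 1** Discovery without a causal order

1. **Input:** a density estimate $\hat p$ and a tolerance $\varepsilon_n>0$.
2. For each coherent structure $\sigma'$, in increasing order of $d(\sigma')$:
   - at each node, choose an admissible $\hat k_i$ whose loss is within $\varepsilon_n$ of the infimum;
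   - if $\|\hat p-\prod_i\hat k_i\|_1\le(5m+1)\varepsilon_n$, **output** $\sigma'$ and stop.

**Theoretical Guarantees.** We need only an upper bound on the estimation error.

**Theorem 4.** *Let $p$ be faithful to $\sigma$. If $\varepsilon_n\to0$ and $\Pr(\|\hat p-p\|_1\le\varepsilon_n)\to1$, then Algorithm 1 outputs a structure equivalent to $\sigma$ with probability tending to one.*

The choice $\varepsilon_n=1/\log n$ works whenever $\hat p$ converges at some polynomial rate, which need not be known. This includes empirical frequencies for categorical data.

## 5 EXAMPLES

**One Variable of Each Type.** Let $Y$ have $K$ levels. Then $d(Y\to X)=2K-1$ and $d(X\to Y)=3K-2$. When both directions fit, the count selects $Y\to X$. This gives a formal basis for the preference expressed in Remark 1 of Yao et al. [2025].

**A Categorical Block.** Take binary variables with $Y_1\to Y_2$, and let the utilities of $Y_3$ depend on $Y_1+Y_2$. The DAG is complete, so Markov equivalence orients no edge.

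At configurations with $y_1\ne y_2$, the node $Y_3$ is isolated in $G_y$, while $Y_1$ and $Y_2$ have color $\Omega$. In any equivalent structure, one of $Y_1,Y_2$ therefore has the single stage $\Omega$, and the stages of the other are the levels of that variable. The remaining local graphs then determine the stages of $Y_3$. So the equivalence class has two members, which differ only in the edge between $Y_1$ and $Y_2$. Neither an intercept nor a noise law has to be known.

**Feedback Without a First Cause.** For binary $y_1,y_2,y_3$, put
$$I_1=(1-y_2)y_3,\qquad I_2=(1-y_3)y_1,\qquad I_3=(1-y_1)y_2 .$$
These indicators come from the three-party process of Baumeler and Wolf [2016], and at most one of them equals $1$. Consider
$$\begin{aligned}
X&=f(I_1)+N_X, & Y_1&=\mathbf 1\{g_1(X)+N_1>0\},\\
Y_2&=\mathbf 1\{g_2(I_2)+N_2>0\}, & Y_3&=\mathbf 1\{g_3(I_3)+N_3>0\}.
\end{aligned}$$

To check (3), suppose $z\ne z'$ violate it. A change of $y_1$ requires a change of $x$, which requires a change of $I_1$. Hence $y\ne y'$, and each changed $y_i$ has a changed $I_i$. Each case is impossible:

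- If only $y_i$ changes, then $I_i$ does not.
- If exactly $y_1,y_2$ change, then $I_1$ or $I_2$ is zero in both states, according to the value of $y_3$. The other pairs are symmetric.
- If all three change, at most two indicators change.

The structure is thus coherent. No signal is constant, so it is not recursive. Every edge of every local graph touches $X$ or lies in a v-structure. By Theorems 2 and 3, the whole cyclic graph, with its seven edges, is generically identifiable.

## 6 CONCLUSION

We characterized when a system of additive noise and argmax equations is well defined, and when two coherent structures generate the same distributions. Generically, observational data identify the skeleton, v-structures and colors of each local graph, and the direction of each edge between colors.

**Limitations:** First, identification is generic and refers to the smallest model. Second, stages depend only on categorical values. Theorem 1 covers continuous feedback that is solvable only for special mechanisms, such as contractions, but Theorems 2–4 do not. Third, hidden confounders are excluded. Finally, Algorithm 1 is an exhaustive search, and we make no claim about its efficiency or empirical performance.

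## References

Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, 18, 2016.

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

S. Bongers, P. Forré, J. Peters, and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49, 2021.

R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery from discrete data using hidden compact representation. *NeurIPS*, 2018.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

H. Dourdent, A. Leitherer, E.-C. Boghiu, K. Simonov, R. Kunjwal, and A. Acín. What makes a causal loop consistent? arXiv:2609.39735, 2026.

E. Duarte, O. Marigliano, and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27, 2021.

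E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021.

R. J. Evans. Model selection and local geometry. *Annals of Statistics*, 48, 2020.

C. Görgen and J. Q. Smith. Equivalence classes of staged trees. *Bernoulli*, 24, 2018.

C. Gouriéroux, J.-J. Laffont, and A. Monfort. Coherency conditions in simultaneous linear equation models with endogenous switching regimes. *Econometrica*, 48, 1980.

J. J. Heckman. Dummy endogenous variables in a simultaneous equation system. *Econometrica*, 46, 1978.

M. Leonelli and G. Varando. Context-specific causal discovery for categorical data using staged trees. *AISTATS*, 2023.

A. Lewbel. Coherency and completeness of structural models containing a dummy endogenous variable. *International Economic Review*, 48, 2007.

*Local resolution of cyclic causality across classical processes and quantum causal models.* arXiv:2612.41904.

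T. N. Maeda, S. Shimizu, and H. Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. arXiv:2505.08371, 2025.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

S. Mishra and U. Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942, 2026.

J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29, 2015.

J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

E.-E. Tselentis and Ä. Baumeler. Admissible causal structures and correlations. *PRX Quantum*, 4, 2023.

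T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

H. S. Witsenhausen. On information structures, feedback and causality. *SIAM Journal on Control*, 9, 1971.

R. Yao, T. Verdonck, and J. Raymaekers. Causal discovery in mixed additive noise models. *AISTATS*, 2025.

Y. Zeng, S. Shimizu, H. Matsui, and F. Sun. Causal discovery for linear mixed data. *CLeaR*, 2022.

# Supplementary Materials

## A PRELIMINARIES

We use two known facts.

- With independent Gumbel noises of unit scale and locations $\log a_k$, the argmax at utility vector $u$ equals $k$ with probability $a_ke^{u_k}/\sum_la_le^{u_l}$. In particular, (2) can realize every positive kernel.
- An edge $l\to i$ is *covered* if $\mathrm{pa}(i)=\mathrm{pa}(l)\cup\{l\}$. Two DAGs with the same skeleton and v-structures are connected by a sequence of covered edge reversals that reverses only edges on which they disagree [Chickering, 1995, Theorem 2].

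The first lemma is the known pairwise criterion [Dourdent et al., 2026]. We include a proof.

**Lemma 1.** *Let $t_i$, $i\in D$, be functions on $\Omega$. Suppose that for all $y\ne y'$ some $i$ has $y_i\ne y_i'$ and $t_i(y)=t_i(y')$. Then, for all maps $g_i$, the equations $y_i=g_i(t_i(y))$ have exactly one solution.*

*Proof.* The hypothesis rules out two solutions. Draw the finitely many values $g_i(t)$ independently and uniformly. Each $y$ is then a solution with probability $1/|\Omega|$, so the expected number of solutions is one. Every choice of the maps has positive probability, so every choice has a solution. □

**Lemma 2.** *Let $U\subset\mathbb R^K$ be a finite set of vectors with first coordinate $0$. For $a\in(0,\infty)^K$, put $L_u(a)=\sum_ka_ke^{u_k}$ and $\theta^a(u,k)=a_ke^{u_k}/L_u(a)$. The affine hull of the tables $\theta^a$ is the set of all real tables whose rows sum to one.*

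*Proof.* Otherwise there is a table $c$ with a nonconstant row such that $\langle c,\theta^a\rangle$ is constant in $a$. This quantity equals $\sum_uF_u(a)/L_u(a)$, where $F_u(a)=\sum_kc(u,k)a_ke^{u_k}$. The linear forms $L_u$ are pairwise nonproportional. Clearing denominators therefore shows that $L_u$ divides $F_u$ for each $u$. So every row of $c$ is constant, a contradiction. □

## B PROOFS

### B.1 Theorem 1 and Corollary 1

*Proof of Theorem 1.* Lemma 1 gives (ii)⇒(iii). For fixed noise, (2) is a rule of the form in (iii), so (iii)⇒(i).

Assume (i). By Fubini's theorem, for almost every $n_C$ the system has exactly one solution for almost every value $n_D$ of the categorical noise. Fix such an $n_C$.

Given $y$ and finitely many states, there is a nonempty open set of $n_D$ for which the right sides of (2) return $y$ at all these states. If (1) had two solutions for the same $y$, the system would thus have two solutions on an open set. So (1) has at most one solution for each $y$, and finitely many in total. Applying the same observation to all of them, we find $n_D$ for which the system has a solution and its categorical part must be $y$. Hence $x(y)$ exists.

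Put $u_i(y)=f_i(x(y),y)$. For tables $\theta_i$ with rows indexed by the range of $u_i$, define
$$F(\theta)=\sum_{y\in\Omega}\prod_{i\in D}\theta_i(u_i(y),y_i).$$
Under independent Gumbel noises with arbitrary locations, the expected number of solutions is one. So $F=1$ whenever each $\theta_i$ is a table from Lemma 2. The function $F$ is linear in each table. Taking affine combinations in one argument at a time gives $F=1$ for all tables whose rows sum to one.

Suppose $y\ne y'$ violate (ii). Then there are zero–one tables with unit row sums and $\theta_i(u_i(y),y_i)=\theta_i(u_i(y'),y_i')=1$ for all $i$. These give $F\ge2$, a contradiction. □

*Proof of Corollary 1.* After substitution, $u_i(y)=b_i(n_C)+\sum_l\tau_{il}(y_l)$, with an edge $l\to i$ when $\tau_{il}$ is nonconstant. If this graph is acyclic, the first changed node in a topological order satisfies (ii). Otherwise take a shortest cycle, possibly a self-loop. Each of its nodes has exactly one parent on it. Change each node of the cycle between two levels that its successor distinguishes. This pair violates (ii). □

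### B.2 Proposition 1

*Proof.* Let $\sigma$ be coherent. If $G_y$ had a cycle, we could change a state $(x,y)$ in exactly the coordinates on that cycle. Every node on the cycle would then have a changed signal, contrary to (3). So $G_y$ is acyclic.

For each $y$, the continuous equations are therefore triangular and have one solution $x(y)$. Apply (3) to $(x(y),y)$ and $(x(y'),y')$ with $y\neq y'$. The resulting node is categorical, because a continuous node with equal signals has equal values. Lemma 1, with $t_i(y)=s_i(x(y),y)$, now gives a unique solution $Z$.

The vector $x(y)$ depends only on $(U_j)_{j\in C}$ and has density $\prod_{j\in C}k_j(x_j\mid s_j(x,y))$. Given $x(y)=x$, the state $(x,y)$ solves the categorical equations with probability $\prod_{i\in D}k_i(y_i\mid s_i(x,y))$. This proves (4).

Now change $U_i$ alone. If the solution changes, the node supplied by (3) must be $i$. In either case $s_i(Z)$ is unchanged. So $s_i(Z)$ is a function of the other noises, and $k_i$ is the stated conditional density.

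Conversely, suppose $z\ne z'$ violate (3). If $z_i\ne z_i'$, then for small $\delta$ the sets
$$\{s_i(x+n,y):|n|<\delta\}\quad\text{and}\quad\{s_i(x'+n,y'):|n|<\delta\}$$
are disjoint. Choose $f_i$ to produce $z_i$ on the first set and $z_i'$ elsewhere. For a categorical node, this means that the required level has the largest utility by a margin of one. If $z_i=z_i'$, use a constant mechanism that produces this value. For all sufficiently small noise, both $(x+n_C,y)$ and $(x'+n_C,y')$ are solutions. □

Below, "positive" means positive almost everywhere, and $p(z_i\mid s_i)=p(s_i,z_i)/p(s_i)$.

**Lemma 3.** *A positive density $p$ lies in $\mathcal M(\sigma)$ if and only if*
$$p(z)=\prod_ip(z_i\mid s_i)\quad\text{a.e.} \tag{7}$$
*and, for each $j\in C$, almost all of the densities $p(\cdot\mid s_j)$ are translates of one density. The set $\mathcal M(\sigma)$ is $L^1$-closed within the positive densities.*

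*Proof.* Necessity is Proposition 1. For sufficiency, take $f_j$ to be the conditional median and realize the categorical kernels with Gumbel noise.

Let $p_n\in\mathcal M(\sigma)$ converge in $L^1$ to a positive $p$. Along a subsequence, $p_n$ and the marginals in (7) converge almost everywhere, so (7) holds for $p$. Along a further subsequence, $p_n(\cdot\mid s_j)\to p(\cdot\mid s_j)$ in $L^1(\mathbb R)$ for almost every $s_j$. If densities $q_n$ and their translates $q_n(\cdot-a_n)$ both converge in $L^1$, then $(a_n)$ is bounded by tightness, so the limits are translates. □

### B.3 Theorem 2

Let $\delta_S$, $S\subseteq V$, be formal basis vectors. The proof passes through the following condition:

$$\text{for all } y \text{ and all colors } c,\quad
\sum_{i:\,c_i(y)=c}\big(\delta_{S_i(y)\cup\{i\}}-\delta_{S_i(y)}\big)\ \text{ is the same for }\sigma\text{ and }\sigma'. \tag{$*$}$$

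**Lemma 4.** *Condition $(*)$ is equivalent to (c), and it implies (a).*

*Proof.* Assume $(*)$ and fix $y$. Apply the linear functional $\delta_S\mapsto\mathbf 1\{J\subseteq S\}$ for three kinds of sets $J$.

- For $J=\{i\}$, the sum for color $c$ becomes $\mathbf 1\{c_i=c\}$. So the colors agree.
- For $J=\{i,l\}$, it becomes $\mathbf 1\{c_i=c,\ l\to i\}+\mathbf 1\{c_l=c,\ i\to l\}$. So the skeletons agree, as do the edges between colors.
- For $|J|=3$, the total over all colors counts the nodes of $J$ that have the other two as parents. So the v-structures agree.

Conversely, assume (c). By Chickering's theorem, $G_y$ can be turned into $G'_y$ by reversing covered edges within colors. A covered edge $l\to i$ with $\mathrm{pa}(l)=S$ has endpoints that together contribute $\delta_{S\cup\{l,i\}}-\delta_S$. This is unchanged by the reversal, so $(*)$ holds.

To prove (a), define for $R\subseteq\Omega$ and $S\subseteq V$
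$$p_{R,S}(z)=\sum_{y'\in R:\ y'_{S\cap D}=y_{S\cap D}}\int p(x,y')\,dx_{C\setminus S}.$$
By (5), with $R=\operatorname{core}(B_i(y))$,
$$p(z_i\mid s_i)=p_{R,S_i(y)\cup\{i\}}(z)\,/\,p_{R,S_i(y)}(z).$$
So $(*)$ makes the right side of (7) the same for both structures. Each continuous node has its own color, so $(*)$ also gives $s_j=s_j'$ for $j\in C$. Lemma 3 yields (a). □

It remains to recover $(*)$ from the models. We treat the continuous nodes by linearizing at independence.

Let $\mu$ be the product of standard Gaussian laws on $C$ and uniform laws on $D$. In the rest of this subsection, expectations are under $\mu$. Note that $z_i$ is independent of $s_i$ under $\mu$. Define the orthogonal projections
$$Q_ih=\mathbb E[h\mid s_i,z_i]-\mathbb E[h\mid s_i]$$
on $L^2(\mu)$.

Their ranges are mutually orthogonal. Indeed, let $h_i$ and $h_l$ be bounded elements of two different ranges. For small $\epsilon$, the functions $1+\epsilon h_i$ and $1+\epsilon h_l$ are kernel densities relative to the marginals of $\mu$. By (4), $\mathbb E[(1+\epsilon h_i)(1+\epsilon h_l)]=1$, so $\mathbb E[h_ih_l]=0$. Bounded elements are dense in each range.

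For $i\in D$, let $\mathcal T_i$ be the range of $Q_i$ and put $T_i=Q_i$. For $j\in C$, let
$$\mathcal T_j=\{x_j\varphi(s_j)+\psi(x_j):\ \varphi,\psi\in L^2,\ \mathbb E\psi=0\}.$$
This is a closed subspace of the range of $Q_j$, with orthogonal projection
$$T_jh=x_j\mathbb E[x_jh\mid s_j]+\big(\mathbb E[h\mid x_j]-\mathbb Eh-x_j\mathbb E[x_jh]\big). \tag{8}$$
Then $T=\sum_iT_i$ is the orthogonal projection onto $\mathcal T=\bigoplus_i\mathcal T_i$. Primes denote the same objects for $\sigma'$.

**Lemma 5.** *If $\mathcal M(\sigma)\subseteq\mathcal M(\sigma')$, then $\mathcal T\subseteq\mathcal T'$.*

*Proof.* The following functions $h$ span a dense subspace of $\mathcal T$. Each comes with a path in $\mathcal M(\sigma)$, given by its density $L_\epsilon$ relative to $\mu$.

- For bounded $h\in\mathcal T_i$ with $i\in D$, or bounded centered $h=\psi(x_j)$, take $L_\epsilon=1+\epsilon h$.
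- For $h=x_j\varphi(s_j)$ with bounded $\varphi$, take $L_\epsilon=\exp(\epsilon x_j\varphi-\epsilon^2\varphi^2/2)$. This corresponds to $f_j=\epsilon\varphi$.

In each case $|L_\epsilon-1-\epsilon h|\le \mathrm{const}\cdot\epsilon^2e^{\|x\|_1}$ for small $\epsilon$, so we may expand inside conditional expectations. We let $\epsilon\to0$ along a sequence, so that null sets can be discarded simultaneously.

Equation (7) for $\sigma'$ reads
$$L_\epsilon=\prod_i\frac{\mathbb E[L_\epsilon\mid s_i',z_i]}{\mathbb E[L_\epsilon\mid s_i']}.$$
Its first-order term is $h=\sum_iQ_i'h$. It remains to show that $g=Q_l'h$ lies in $\mathcal T_l'$ for each $l\in C$.

Put $a(s)=\mathbb E[x_lg\mid s_l'=s]$. Along the path, the conditional mean of $X_l$ given $s_l'=s$ is $\epsilon a(s)+O(\epsilon^2)$. Since $\mathbb E[x_le^{\mathrm i\omega x_l}]=\mathrm i\omega e^{-\omega^2/2}$, the characteristic function of the centered conditional law is
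$$e^{-\omega^2/2}+\epsilon\,\mathbb E\big[e^{\mathrm i\omega x_l}(g-a(s)x_l)\mid s_l'=s\big]+O(\epsilon^2).$$
By Lemma 3, this does not depend on $s$. Uniqueness of Fourier transforms shows that $g-a(s_l')x_l$ is a function of $x_l$ alone. Hence $g\in\mathcal T'_l$. □

For $r=1,2$, let $H_r$ be the space of functions that, for each $y$, are polynomials of degree at most $r$ in each $x_j$. Every $T_i$ preserves $H_r$. So $T$ restricts to the orthogonal projection of $H_r$ onto $\mathcal T\cap H_r=\bigoplus_i(\mathcal T_i\cap H_r)$. Counting polynomials on each stage gives
$$\dim(\mathcal T\cap H_r)=\sum_i\kappa_i\sum_{B\in\mathcal B_i}(r+1)^{|P_i(B)|}+(r-1)|C|. \tag{9}$$
The last term counts the functions $x_j^2-1$.

**Lemma 6.** *If $\mathcal M(\sigma)\subseteq\mathcal M(\sigma')$, then $d(\sigma)\le d(\sigma')$. Under (b), $s_j=s_j'$ for every $j\in C$, and*
$$\sum_{i\in D}\kappa_i\sum_{B\in\mathcal B_i}2^{|P_i(B)|} \tag{10}$$
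*is the same for both structures.*

*Proof.* The inequality follows from Lemma 5 and (9) with $r=2$. Under (b) we get $\mathcal T\cap H_2=\mathcal T'\cap H_2$, so $T=T'$ on $H_2$.

Fix $j\in C$ and a function $\varphi\in H_2$ that does not depend on $x_j$. Let $e(x_j)$ be centered, and let $\chi_i$ be the indicator of $j\in P_i(B_i(y))$. For $i\ne j$, on a stage with $\chi_i=1$ the factor $e$ comes out of the conditional expectations. On any other stage it integrates to zero. For $i\in C\setminus\{j\}$, the bracket in (8) vanishes at $e\varphi$. Thus $T_i(e\varphi)=e\,R_i\varphi$, where
$$R_i\varphi=\begin{cases}\chi_i\,Q_i\varphi,&i\in D,\\ \chi_i\,x_i\mathbb E[x_i\varphi\mid s_i],&i\in C\setminus\{j\}.\end{cases}$$
The operator $R=\sum_{i\ne j}R_i$ does not depend on $e$. Adding the term (8) for node $j$ gives
$$T(x_j\varphi)=x_j\big(R\varphi+\mathbb E[\varphi\mid s_j]\big),\qquad
T\big((x_j^2-1)\varphi\big)=(x_j^2-1)\big(R\varphi+\mathbb E\varphi\big).$$

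Since $T=T'$ on $H_2$, the second identity gives $R\varphi=R'\varphi$. The first then gives $\mathbb E[\varphi\mid s_j]=\mathbb E[\varphi\mid s_j']$. Taking $\varphi$ to be a function of $y$ shows that the stages of $j$ agree. Taking $\varphi=x_l$ shows that its continuous parents agree.

Finally, $\mathcal T\cap H_1=\mathcal T'\cap H_1$. Subtracting the terms of the continuous nodes from (9) with $r=1$ proves the claim about (10). □

**Lemma 7.** *Condition (b) implies $(*)$.*

*Proof.* Lemma 6 gives $(*)$ for the colors of continuous nodes. For the other colors we pass to a finite model.

*Step 1: reduction.* Replace each $X_j$ by a binary variable $W_j$ with a constant signal. Give $i\in D$ the stages $\{w:w_{P_i(B)}=a\}\times B$, for $B\in\mathcal B_i$ and $a\in\{0,1\}^{P_i(B)}$. This defines a purely categorical structure $\tau$. It is coherent: if $w\ne w'$, use a changed $W_j$, and otherwise use (3) for $\sigma$ with $x=x'=w$. Define $\tau'$ in the same way from $\sigma'$.

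We claim that $\mathcal M(\tau)\subseteq\mathcal M(\tau')$. Write an element of $\mathcal M(\tau)$ as $\prod_j\pi_j(w_j)\cdot\rho(w,y)$, where $\rho$ is the product of the kernels of the nodes in $D$. Put $w_j(x)=\mathbf 1\{x_j>0\}$, and choose Gaussian densities $q_j$ under which $w_j$ has law $\pi_j$. Then
$$p(x,y)=\prod_jq_j(x_j)\cdot\rho(w(x),y)$$
lies in $\mathcal M(\sigma)$, and hence in $\mathcal M(\sigma')$. Since $s_j=s_j'$, its continuous kernels under $\sigma'$ are again the $q_j$. So (7) gives $\rho(w(x),y)=\prod_{i\in D}p(y_i\mid s_i')$. Integrating the displayed density shows that $p(y_i\mid s_i')$ depends on its continuous arguments only through their signs. This proves the claim.

*Step 2: equality.* For a positive distribution $\nu$ on $\{0,1\}^C\times\Omega$ and a configuration $v$, put
$$\Pi_\tau\nu(v)=\prod_i\frac{\nu(A_i(v))}{\nu(E_i(v))}.$$
Here $E_i(v)$ is the stage of $\tau$ containing $v$, and $A_i(v)=\{v'\in E_i(v):v_i'=v_i\}$.

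By Gibbs' inequality on each stage, $\Pi_\tau\nu$ is the unique maximizer of $\sum_v\nu(v)\log\eta(v)$ over $\eta\in\mathcal M(\tau)$. So $\Pi_\tau$ depends only on the set $\mathcal M(\tau)$, and that set consists of its fixed points.

By (10), the kernels of $\tau$ and of $\tau'$ range over open sets of the same dimension. The map sending $\tau$-kernels to the $\tau'$-kernels of the same distribution is continuous. It is injective, since kernels are conditional probabilities. By invariance of domain, its image is open. On this image the identity $\Pi_\tau\nu=\nu$ holds. The identity is rational in the $\tau'$-kernels of $\nu$, so it holds on all of $\mathcal M(\tau')$. Therefore $\mathcal M(\tau)=\mathcal M(\tau')$ and $\Pi_\tau=\Pi_{\tau'}$.

*Step 3: factorization.* Fix $v=(w,y)$. Both $\Pi_\tau\nu(v)$ and $\Pi_{\tau'}\nu(v)$ are homogeneous of degree zero in $\nu$, so they agree as rational functions. Distinct nonempty sets $E$ give nonproportional linear forms $\nu(E)$. By unique factorization, the formal sum
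$$\sum_i\big(\delta_{A_i(v)}-\delta_{E_i(v)}\big)$$
is the same for $\tau$ and $\tau'$. The terms of the $W_j$ are identical in both sums and can be removed.

For $i\in D$, the sets $E_i(v)$ and $A_i(v)$ both have core $\{0,1\}^C\times c_i(y)$. Their constant coordinates are $S_i(y)$ and $S_i(y)\cup\{i\}$, respectively. For $A_i(v)$, these statements use the invariance of the stage under changes of $y_i$. Grouping the sets by core and recording their constant coordinates gives $(*)$. □

*Proof of Theorem 2.* Lemma 6 gives the inequality, and hence (a)⇒(b). Lemma 7 gives (b)⇒$(*)$. Lemma 4 gives $(*)$⇔(c) and $(*)$⇒(a). □

### B.4 Theorem 3

*Proof.* There are finitely many structures. So it suffices to fix $\sigma'$ with $\mathcal M(\sigma)\not\subseteq\mathcal M(\sigma')$ and show that $\mathcal M(\sigma)\setminus\mathcal M(\sigma')$ is open and dense in $\mathcal M(\sigma)$. Openness is Lemma 3.

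Call an element of $\mathcal M(\sigma)$ *regular* if, for $j\in C$, the functions $f_j$ are bounded and the noise densities $q_j$ are finite Gaussian mixtures. Regular elements are dense. To see this, truncate each $f_j$ and approximate each $q_j$ almost everywhere by Gaussian mixtures. The densities (4) then converge almost everywhere, and hence in $L^1$ by Scheffé's lemma.

By openness, there is a regular $p_1\notin\mathcal M(\sigma')$. Let $p_0$ be any regular element. Interpolate linearly between their functions $f_j$, their densities $q_j$ and their categorical kernels. This gives $p_t\in\mathcal M(\sigma)$ for $t\in[0,1]$. For each $z$, the function $t\mapsto p_t(z)$ is entire. On bounded sets of complex $t$ it is dominated by $ae^{-b\|x\|^2}$ for some $a,b>0$. So the marginals of $p_t$, their first moments and their Fourier transforms are entire in $t$.

By Lemma 3, membership of $p_t$ in $\mathcal M(\sigma')$ is expressed by two families of identities. The first is (7). The second says that, for $j\in C$, the characteristic function of the centered law of $X_j$ given $s_j'=s$ is the same for almost all $s$. Each identity is analytic in $t$ near $[0,1]$, because its denominators are positive on $[0,1]$.

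Suppose $p_t\in\mathcal M(\sigma')$ for infinitely many $t\in[0,1]$. Choose countably many such $t$ and discard the union of their exceptional null sets. By the identity theorem, all the identities hold at $t=1$, a contradiction. Hence $p_t\notin\mathcal M(\sigma')$ for all small $t>0$. Since $p_t\to p_0$ in $L^1$, density follows.

If $C=\emptyset$, then (7) for $\sigma'$ is a system of rational identities in the kernels of $\sigma$. It fails somewhere, so it holds only on a null set. The last assertion follows from Theorem 2. □

### B.5 Corollaries 2 and 3

*Proof.* Part 1 of Corollary 2 follows from (c) and (5), since every edge at a continuous node joins two colors. For part 2, a stage that is invariant under changes of $y_l$ has an invariant core, and equivalent structures have the same cores.

For part 3, let $E$ be a set of at least two states. Let $r(E)$ count the nodes $i$ for which $s_i$ is constant on $E$ but $z_i$ is not. A structure is recursive exactly when $r(E)\ge1$ for all such $E$. In one direction, take $U$ to be the coordinates that are constant on $E$. In the other, take $E$ to be all states with a given $z_U$.

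Fix $z=(x,y)\in E$. Let $I(R,S)$ indicate that every $z'\in E$ has $y'\in R$ and $z'_S=z_S$. With $R_i=\operatorname{core}(B_i(y))$, equation (5) gives
$$r(E)=\sum_i\big(I(R_i,S_i(y))-I(R_i,S_i(y)\cup\{i\})\big).$$
By $(*)$, this is the same for equivalent structures.

Corollary 3 is Theorem 2 applied to DAGs and to staged trees. Both are coherent, since the first changed node in the order satisfies (3). In a DAG all categorical nodes have color $\Omega$, and every $G_y$ is the DAG itself. □

### B.6 Theorem 4

*Proof.* Work on the event $\|\hat p-p\|_1\le\varepsilon_n$. For a candidate $\sigma'$, put $\tilde p=\prod_i\hat k_i\in\mathcal M(\sigma')$.

If $p\notin\mathcal M(\sigma')$, then by Lemma 3 its distance from $\mathcal M(\sigma')$ is positive. So $\sigma'$ is rejected for all large $n$.

Suppose instead that $p\in\mathcal M(\sigma')$, with kernels $k_i$. Replacing $\hat p$ by $p$ changes each loss by at most $2\varepsilon_n$. Hence $\ell_i(k_i)\le2\varepsilon_n$ and $\ell_i(\hat k_i)\le3\varepsilon_n$, and so
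$$\mathbb E_p\big\|k_i(\cdot\mid s_i')-\hat k_i(\cdot\mid s_i')\big\|_1\le5\varepsilon_n .$$
For $a_i\ge0$ we have $(1-\prod_ia_i)_+\le\sum_i(1-a_i)_+$. Together with Proposition 1, this gives
$$\|p-\tilde p\|_1=2\,\mathbb E_p\Big(1-\prod_i\frac{\hat k_i}{k_i}\Big)_+\le\sum_i2\,\mathbb E_p\Big(1-\frac{\hat k_i}{k_i}\Big)_+\le5m\varepsilon_n .$$
So $\sigma'$ passes the test.

For large $n$, the structures that pass are therefore exactly those whose model contains $p$. The first of them minimizes $d$, and Theorem 3 shows that it is equivalent to $\sigma$. □
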